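# A forbidden band for the relaxation gap in two-mode switched systems optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Optimal Control Problems (OCPs) for switched-mode systems with a fixed horizon, a free endpoint and no state constraints. The relaxation gap $G_N$ is the difference between the best cost attainable with $N$ switches and the optimal relaxed cost. For two $C^4$ modes and a $C^2$ cost we prove an alternative: either $G_N\asymp N^{-2}$ or $G_N=O(N^{-4})$. The second case holds exactly when some optimal relaxed control has no sliding arc satisfying the strict Kelley condition. In particular, it holds whenever the optimum is attained by a measurable switching law, however irregular. No genericity, uniqueness or second-order sufficient condition is assumed. The decay exponents of smooth two-mode problems form exactly the set $\{2\}\cup[4,\infty)$. The alternative extends to more modes if no three of them ever tie in the minimum principle. Without that restriction, three modes realize every exponent in $[2,\infty)$.

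*Keywords:* Switched-mode control systems; Relaxation gap; Chattering; Singular arcs; Convergence rates

## 1. Introduction

The optimization of a switched-mode system involves a choice of the order of the modes ("sequencing") and of the switching instants ("timing"). Numerical methods either work directly with schedules [3] or solve a convexified OCP and convert its solution into a schedule [2,4,5]. The Chattering Lemma guarantees that this conversion loses nothing in the limit of infinitely fast switching. An implementable schedule has finitely many switches, so the size of the loss matters. Azhmyakov and Juarez [1] take the reduction of the relaxation gap as a design objective, with particular attention to singular OCPs and to a two tanks model. This raises a question that is independent of any algorithm: at which rates can the smallest possible gap close as the number $N$ of switches grows?

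Let us recall what is known. Sum-up rounding gives $O(N^{-1})$ [5]. For two modes, matching second-order moments in the spirit of [6,7] gives $O(N^{-2})$. Relaxed endpoints cannot in general be approximated to a higher order, in agreement with the order barrier for splitting with positive steps [8].

Faster decay of the cost has been derived from information about the optimal switching times. It is exponential for Fuller-type problems [9,10]. Caponigro, Ghezzi, Piccoli and Trélat [11] obtain rates for fixed-endpoint problems under controllability assumptions and an assumed rate of accumulation of the switching times. Such information is unavailable in general. Switching sets are understood qualitatively for generic systems [12], whereas for arbitrary smooth systems optimal controls need not have any regularity [13].

The main aim of this paper is to show that optimality alone forces a sharp quantitative law. For every sufficiently smooth two-mode OCP with a free endpoint and no state constraints, we prove
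$$G_N\le C\,(Z^3N^{-2}+N^{-4}).$$
Here $Z$ is an explicit integral over the sliding arcs of an optimal relaxed control that satisfy the strict Kelley condition. The constant $C$ depends only on the dimension, the horizon and bounds on the data. A complementary lower estimate then excludes every rate between $N^{-2}$ and $N^{-4}$.

The essential point is the remainder $N^{-4}$. The theory of smooth singular arcs [14] suggests that odd orders should be absent. Our estimate must also cover junctions, accumulations of chattering, and switching sets of positive measure.

We use several classical ideas: Miele's representation of a cost by Green's theorem [17], second variations of switching times [18], and a stopping-time decomposition in the spirit of Fefferman and Phong [19]. Cube-root integrals similar to $Z$ occur in optimal sampling [15,16], where the control amplitudes are free and the optimum is regular.

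Section 2 states the results. Section 3 represents cost differences as area integrals, and Section 4 analyses the resulting planar model. Section 5 proves the estimates of the gap. Section 6 constructs the attainable rates and discusses rounding and the two tanks model. Section 7 concludes the paper.

## 2. Problem formulation and main results

Consider the OCP
$$\text{minimize } J(\sigma)=\phi(x(T)),\qquad \dot x=f_{\sigma(t)}(x),\quad x(0)=x_0\in\mathbb R^n, \tag{1}$$
over piecewise constant schedules $\sigma:[0,T]\to\{1,\dots,K\}$. We assume that $f_k\in C^4$ and $\phi\in C^2$, and that these functions and their derivatives up to those orders are bounded by $L$. If all relaxed trajectories stay in a compact set, boundedness is achieved by a cutoff. Running costs and time dependence are included by adding states.

The relaxed OCP replaces $f_\sigma$ by a measurable convex combination of the $f_k$. Its minimum $J^*$ is attained. Below, "optimal control" means a global minimizer of the relaxed OCP. The **relaxation gap** is
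$$G_N=\min\{J(\sigma):\sigma\text{ has at most }N\text{ switches}\}-J^*,\qquad N\ge1 .$$

Unless stated otherwise, $K=2$. A relaxed control is then a function $\alpha:[0,T]\to[0,1]$, with velocity field $f_\alpha=\alpha f_1+(1-\alpha)f_2$. Its costate solves
$$\dot p=-Df_\alpha(x)^{\mathsf T}p,\qquad p(T)=\nabla\phi(x(T)).$$
With $[X,Y]=DY\,X-DX\,Y$ and $g=[f_1,f_2]$, put
$$s=p\cdot(f_2-f_1),\qquad A=p\cdot[f_1,g],\qquad B=p\cdot[f_2,g].$$
Along every relaxed trajectory,
$$\dot s=p\cdot g,\qquad \ddot s=\alpha A+(1-\alpha)B. \tag{2}$$
For an optimal control, the minimum principle gives $\alpha=1$ a.e. on $\{s>0\}$ and $\alpha=0$ a.e. on $\{s<0\}$.

**Definition 1.** For an optimal control $\alpha$, let $S$ be the interior of the set $\{t:s(t)=0,\ A(t)>0>B(t)\}$. Its components are the *regular sliding arcs* of $\alpha$.

By (2), on $S$ we have $\alpha=-B/(A-B)\in(0,1)$. The inequality $A-B>0$ is the strict Kelley condition. Define
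$$w=A\alpha^2(1-\alpha)=\frac{A^2B^2}{(A-B)^3}\quad\text{on }S,\qquad Z(\alpha)=\int_S w^{1/3}\,dt. \tag{3}$$

**Theorem 1.** *Let $K=2$.*

*(i) There is $C=C(n,T,L)$ such that, for every optimal control $\alpha$ and every $N\ge1$,*
$$G_N\le C\left(\frac{Z(\alpha)^3}{N^2}+\frac1{N^4}\right).$$

*(ii) There is an optimal control $\alpha$ with $\liminf_{N\to\infty}N^2G_N\ge Z(\alpha)^3/240$.*

Since $Z(\alpha)=0$ exactly when $S$ is empty, we obtain the announced alternative.

**Corollary 1.** *Let $K=2$. If every optimal control has a regular sliding arc, then $G_N\asymp N^{-2}$. Otherwise $G_N\le C(n,T,L)N^{-4}$. The latter bound holds, in particular, if some optimal control takes only the values $0$ and $1$.*

**Corollary 2.** *Let $K\ge2$. Suppose that, along every optimal control and at every time, at most two indices minimize $p\cdot f_k(x)$. Then either $G_N\asymp N^{-2}$ or $G_N=O(N^{-4})$.*

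The next result shows that these statements are sharp.

**Theorem 2.**

*(i) A two-mode OCP with $C^\infty$ data and $G_N\asymp N^{-\kappa}$ exists if and only if $\kappa\in\{2\}\cup[4,\infty)$.*

*(ii) For every $\kappa\in[2,\infty)$ there is a three-mode OCP with $C^\infty$ data and $G_N\asymp N^{-\kappa}$.*

*(iii) There is a two-mode OCP with $C^\infty$ data and a $\{0,1\}$-valued optimal control for which $G_N=N^{-4+o(1)}$.*

*For rational $\kappa$, the data in (i) and (ii) can be taken polynomial, before the cutoff.*

## 3. An area representation of the cost

All constants in this section depend only on $n,T,L$. The controls need not be optimal.

Fix a control $\alpha$ and an interval $I=[t_0,t_1]$. The times spent in the two modes define a monotone path
$$\Gamma(t)=(u(t),v(t))=\Big(\int_{t_0}^t\alpha,\ \int_{t_0}^t(1-\alpha)\Big).$$
It joins $(0,0)$ to a point $(a,b)$ with $a+b=|I|$. Let $R(I)=[0,a]\times[0,b]$, and let $\Omega(\Gamma)$ be the part of this rectangle to the left of the path. Thus $|\Omega(\Gamma)|=\int u\,dv$ and $|R(I)|\le|I|^2/4$.

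Two controls **match** on $I$ if they have the same $a$, $b$ and $|\Omega|$. Every control is matched by the schedule
$$\text{mode 1 for time }|\Omega|/b,\quad\text{mode 2 for time }b,\quad\text{mode 1 for time }a-|\Omega|/b. \tag{4}$$
If $b=0$, we simply use mode 1.

Put $H_{ij}=p\cdot[f_i,[f_j,g]]$. These functions are Lipschitz in time. The Jacobi identity gives $H_{12}-H_{21}=p\cdot[g,g]=0$. Define
$$P_I(u,v)=Au+Bv+\tfrac12\,(H_{11}u^2+2H_{12}uv+H_{22}v^2),$$
with coefficients evaluated at $t_0$. We have $\dot A=\alpha H_{11}+(1-\alpha)H_{21}$ and $\dot B=\alpha H_{12}+(1-\alpha)H_{22}$. Integrating these equations and then (2), we obtain on $I$
$$(A,B)(t)=\nabla P_I(\Gamma(t))+O(|I|^2),\qquad \dot s(t)=\dot s(t_0)+P_I(\Gamma(t))+O(|I|^3). \tag{5}$$

We measure the difficulty of rounding on $I$ by
$$m(I)=\operatorname*{osc}_{R(I)}P_I,\qquad E(I)=\big(m(I)+|I|^3\big)\,|R(I)|.$$
Let $I'\subset I$ begin at $t'$. By (5), the polynomials $P_{I'}$ and $P_I(\Gamma(t')+\cdot)$ have gradients at zero that differ by $O(|I|^2)$. Their Hessians differ by $O(|I|)$. Hence, for some $C_1\ge1$,
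$$m(I')+|I'|^3\le C_1\big(m(I)+|I|^3\big),\qquad E(I')\le C_1E(I). \tag{6}$$

**Lemma 1.** *Let $I_j$ be finitely many non-overlapping intervals of length at most $h$. Suppose that $\beta$ matches $\alpha$ on each $I_j$ and equals $\alpha$ elsewhere. Denote their regions on $I_j$ by $\Omega_j^\beta$ and $\Omega_j^\alpha$, and form $P_{I_j}$ from $\alpha$. Then*
$$J(\beta)-J(\alpha)=\sum_j\Big(\iint_{\Omega^\beta_j}P_{I_j}-\iint_{\Omega^\alpha_j}P_{I_j}+O\big(h^2|I_j|\,|R(I_j)|\big)\Big).$$

**Proof.** Put $y(t)=\int_0^t(\beta-\alpha)$ and $\alpha_\lambda=\alpha+\lambda(\beta-\alpha)$ for $\lambda\in[0,1]$. The function $y$ vanishes outside the interiors of the $I_j$. On $I_j$ the path of $\alpha_\lambda$ is $\Gamma_\lambda=\Gamma+\lambda y\,(1,-1)$. Slicing by the lines $u+v=\text{const}$ gives, for every continuous $P$,
$$\iint_{\Omega^\beta_j}P-\iint_{\Omega^\alpha_j}P=\int_0^1\!\!\int_{I_j}P(\Gamma_\lambda)\,y\,dt\,d\lambda,\qquad \int_{I_j}|y|\le|R(I_j)|. \tag{7}$$
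In particular $\int_{I_j}y=0$, and every $\alpha_\lambda$ matches $\alpha$.

For a system $\dot z=\alpha F_1+(1-\alpha)F_2$ with $C^2$ fields, the increment over an interval $I$ is
$$aF_1+bF_2+\tfrac{a^2}2DF_1F_1+\tfrac{b^2}2DF_2F_2+|\Omega|\,DF_2F_1+(ab-|\Omega|)\,DF_1F_2+O(|I|^3).$$
Matching controls therefore have flows over $I$ that differ by $O(|I|^3)$. Apply this first to $x$ forward in time, and then to $(x,p)$ backward from $T$. Since $\sum|I_j|^3\le Th^2$, Gronwall's inequality gives $(x_\lambda,p_\lambda)=(x,p)+O(h^2)$ at the endpoints of all $I_j$.

The polynomials formed from $\alpha_\lambda$ and from $\alpha$ thus have coefficients that differ by $O(h^2)$. By (5),
$$\dot s_\lambda=\text{const}+P_{I_j}(\Gamma_\lambda)+O(h^2|I_j|)\quad\text{on }I_j.$$
The first variation formula reads
$$\frac d{d\lambda}J(\alpha_\lambda)=-\int_0^T s_\lambda\dot y\,dt=\int_0^T\dot s_\lambda\,y\,dt.$$
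The constant terms contribute nothing because $\int_{I_j}y=0$. Integration in $\lambda$ and (7) finish the proof. ∎

## 4. The planar model problem

In this section a *path* is a monotone curve from $(0,0)$ to $(1,1)$, parametrized by $\tau=u+v\in[0,2]$. Paths form a compact convex set in the uniform topology, and $|\Omega(\Gamma)|$ is a continuous affine function on it. A *staircase* is a curve made of finitely many horizontal and vertical segments.

**Remark 1.** Suppose $\Gamma_j\to\Gamma$ and $|\Omega(\Gamma')|=|\Omega(\Gamma)|\in(0,1)$. Then there are paths $\Gamma'_j\to\Gamma'$ with $|\Omega(\Gamma'_j)|=|\Omega(\Gamma_j)|$. It suffices to mix $\Gamma'$ with one of the two boundary paths, whose areas are $0$ and $1$.

**Lemma 2.** *Let $P$ be a nonconstant polynomial of degree at most two. Let $\Gamma$ minimize $\iint_{\Omega}P$ among paths with the same area $|\Omega|$. Suppose that $\Gamma$ is a staircase near each of its points where $P_u>0>P_v$. Then $\Gamma$ is a staircase.*

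**Proof.** Up to constants, the functional is $\int_0^2Q(\tau,u)\,d\tau$ with $Q_u(\tau,u)=P(u,\tau-u)$, and the area is $\int_0^2u\,d\tau$. The control is $u'\in[0,1]$. The minimum principle yields a nonzero triple $(\lambda_0,\lambda,s)$ with $\lambda_0\ge0$ and $s'=\lambda_0P(\Gamma)-\lambda$. The path is horizontal where $s>0$ and vertical where $s<0$.

If $\lambda_0=0$, then $s$ is a nonzero affine function, and we are done. Otherwise take $\lambda_0=1$ and subtract $\lambda$ from $P$, which does not change the constrained problem. Then
$$s'=P(\Gamma),\qquad s''=P_uu'+P_vv'.$$

*Step 1: squares.* Suppose $P=c\ell^2$ with $\ell$ affine. Then $s$ is monotone. So $\Gamma$ is a staircase unless it runs for some time along the line $\ell=0$ with constant $u'\in(0,1)$. In that case $\ell_u\ne\ell_v$. Choose a smooth $y$, compactly supported in this parameter interval, with $\int y=0$ and $\int y^3\neq0$. For small $|\varepsilon|$ the path $\Gamma+\varepsilon y(1,-1)$ is admissible, and it changes the functional by
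$$\tfrac13c(\ell_u-\ell_v)^2\varepsilon^3\int y^3.$$
One sign of $\varepsilon$ contradicts minimality. From now on we assume that $P$ is not of this form.

*Step 2: the exceptional set.* The set $D=\{P=0,\ P_uP_v=0\}$ lies in finitely many lines parallel to the axes. Indeed, if $P_{uu}\ne0$, then $P=P_u^2/(2P_{uu})+r(v)$ with $r\not\equiv0$, and $P=P_u=0$ implies $r(v)=0$. If $P_{uu}=0$, then $P=r_1(v)u+r_0(v)$, and $P=P_u=0$ implies $r_1(v)=r_0(v)=0$. The set $\{P=P_v=0\}$ is treated symmetrically.

*Step 3: near each of its points outside $D$, the path is a staircase.* This is clear if $s\ne0$ at the point. If $P\ne0$, then $s$ is strictly monotone nearby. If $P_uP_v>0$, then $s'$ is strictly monotone nearby. In both cases $s$ has at most two zeros in a neighbourhood. The case $P_u>0>P_v$ is covered by the hypothesis.

It remains to exclude a point with $s=s'=0$ and $P_u<0<P_v$. Near such a point the Lipschitz function
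$$W=\tfrac12(s')^2-P_u\max(s,0)+P_v\max(-s,0)$$
is nonnegative and satisfies $|W'|\le C|s|\le C'W$ a.e. Hence $s\equiv0$ nearby, and $u'=P_v/(P_v-P_u)\in(0,1)$. A variation as in Step 1 now changes the functional by
$$\tfrac12\varepsilon^2\int(P_u-P_v)y^2+O(\varepsilon^3)<0,$$
a contradiction.

*Step 4: corners cannot accumulate.* A monotone path meets a line parallel to an axis in at most one segment or point. Removing the lines of Step 2 therefore leaves finitely many subarcs, each locally a staircase. Suppose one of them has infinitely many corners. It then contains arbitrarily long runs of consecutive segments with a corner at each end.

On such a segment, $s$ is a polynomial of degree at most three that vanishes at both ends. Thus $P$ has mean zero on the segment. Moreover $s\not\equiv0$, because the segment avoids $D$, so $s'$ cannot vanish at both ends. Since $s\ge0$ on horizontal segments and $s\le0$ on vertical ones, comparison of $s'$ at the two ends gives
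$$P_u<0\ \text{ at horizontal midpoints},\qquad P_v>0\ \text{ at vertical midpoints}. \tag{8}$$

Shift a vertical segment of length $l$ to the right by a small amount $\xi$ of either sign. The area changes by $l\xi$ and the functional by $\frac12lP_u\xi^2+O(\xi^3)$, with $P_u$ taken at the midpoint. A downward shift of a horizontal segment gives $l\xi$ and $-\frac12lP_v\xi^2+O(\xi^3)$.

Call a segment *unstable* if its coefficient of $\xi^2$ is negative. Two non-adjacent unstable segments could be shifted together so as to preserve the area and lower the functional. Hence at most two segments are unstable. The others satisfy
$$P_v\le0\ \text{ at horizontal midpoints},\qquad P_u\ge0\ \text{ at vertical midpoints}. \tag{9}$$

Take three consecutive segments of types horizontal, vertical, horizontal that satisfy (9). Let $q_1,q_2,q_3$ be their midpoints and $H$ the Hessian of $P$. The vectors $d_1=q_2-q_1$ and $d_2=q_3-q_2$ have positive components. By (8) and (9), both components of $Hd_1=\nabla P(q_2)-\nabla P(q_1)$ are positive, and both components of $Hd_2$ are negative. Therefore
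$$d_2\cdot Hd_1>0>d_1\cdot Hd_2,$$
which contradicts the symmetry of $H$. ∎

## 5. Estimates of the relaxation gap

### 5.1. Subdivision of an optimal control

For an optimal control write $Z(I)=\int_{I\cap S}w^{1/3}dt$. The next lemma says that a large value of $E(I)$ can be reduced by a bounded number of cuts, unless regular sliding accounts for it.

**Lemma 3.** *There is an integer $\Lambda=\Lambda(n,T,L)$ with the following property. If $\alpha$ is optimal and*
$$E(I)>\Lambda\big(|I|^5+Z(I)^3\big), \tag{10}$$
*then $I$ can be divided into at most $\Lambda$ intervals $I'$ with $\sum E(I')^{1/10}\le\frac12E(I)^{1/10}$.*

**Proof.** Suppose the assertion fails for every $\Lambda=j\in\mathbb N$. We obtain problems with the same $n,T,L$, optimal controls, and intervals $I_j$ that admit no such division. Let $a_j,b_j$ be the sides of $R(I_j)$, and let $m_j=m(I_j)$. From (10) and $a_jb_j\le|I_j|^2/4$ we get $a_jb_j>0$ and
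$$\frac{|I_j|^3}{m_j}\to0,\qquad\frac{Z(I_j)^3}{m_ja_jb_j}\to0. \tag{11}$$

Rescale the two axes separately so that $R(I_j)$ becomes the unit square. Let $\Gamma_j$ be the rescaled path, parametrized as in Section 4, and put
$$P_j(u,v)=P_{I_j}(a_ju,b_jv)/m_j.$$
These polynomials vanish at zero and have oscillation one on the square. Along a subsequence, $\Gamma_j\to\Gamma$ and $P_j\to P$, with $P$ nonconstant. We claim that $\Gamma$ is a staircase. This is clear if its area is $0$ or $1$, so assume otherwise.

Every path with the same area as $\Gamma_j$ represents a matching control on $I_j$. By optimality and Lemma 1, $\Gamma_j$ minimizes $\iint_\Omega P_j$ among such paths up to an error $O(|I_j|^3/m_j)$. By (11) and Remark 1, $\Gamma$ minimizes $\iint_\Omega P$ at fixed area.

To verify the remaining hypothesis of Lemma 2, let $U$ be a compact parameter interval on which $P_u>0>P_v$ along $\Gamma$. Consider the corresponding time interval of the $j$th problem. By (5) and (11), the functions
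$$\tilde A=a_jA/m_j,\qquad -\tilde B=-b_jB/m_j$$
lie there between two positive constants, for all large $j$. In particular, $\ddot s>0$ where $s>0$, and $\ddot s<0$ where $s<0$. So $s$ vanishes between any two of its zeros. Thus $\Gamma_j|_U$ consists of at most one regular sliding piece and at most one segment on each side of it.

On the sliding piece, $\tilde Au'+\tilde Bv'=0$ and $u'+v'=1$. Hence $u'$ and $v'$ are bounded below by a positive constant. By (3),
$$w^{1/3}dt=(m_ja_jb_j)^{1/3}\big(\tilde A\,(u')^2v'\big)^{1/3}d\tau.$$
It follows from (11) that the parameter length of this piece tends to zero. Therefore $\Gamma|_U$ consists of at most two segments, and Lemma 2 proves the claim.

Divide $I_j$ at the parameter values of the corners of $\Gamma$. The number of pieces $I'$ is fixed, and $|R(I')|/|R(I_j)|\to0$ for each of them. By (6), $E(I')/E(I_j)\to0$. For large $j$ this contradicts the choice of $I_j$. ∎

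### 5.2. Proof of Theorem 1(i)

Let $Z=Z(\alpha)$ and fix an integer $k\ge1$. Put
$$\mu(I)=k\Big(\frac{|I|}T+\frac{Z(I)}Z\Big),\qquad\eta_0=\frac{T^5}{k^5}+\frac{Z^3}{k^3},\qquad\eta=32\,C_1\Lambda\eta_0.$$
The second term of $\mu$ is omitted if $Z=0$. Starting from $[0,T]$, treat each interval $I$ as follows.

* If $E(I)\le\eta$, keep it.
* If $E(I)>\eta$ and (10) holds, divide it according to Lemma 3.
* Otherwise, divide it into two intervals of equal $\mu$-measure.

We count the divisions by means of the nonnegative potential
$$\Psi(I)=e(I)+8F(\mu(I)),\qquad e(I)=\big(E(I)/\eta\big)^{1/10},\qquad F(\mu)=\max(\mu-\sqrt\mu,\,0).$$
The function $F$ is convex and vanishes at zero, so it is superadditive. A division by Lemma 3 therefore lowers the total potential by at least $e(I)/2>1/2$.

When an interval with $\mu=\mu(I)$ is halved, we have
$$\eta<E(I)\le\Lambda\eta_0\max(\mu^5,\mu^3).$$
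This forces $\mu>2$. By (6), each half then satisfies $e\le\sqrt\mu$. Since $F(\mu)-2F(\mu/2)=(\sqrt2-1)\sqrt\mu$, the total potential falls by at least $(8\sqrt2-10)\sqrt\mu>1/2$.

Initially $e([0,T])\le C\sqrt k$ and $\mu([0,T])\le2k$, so $\Psi([0,T])\le Ck$. The procedure stops after $O(k)$ divisions, each of which creates a bounded number of intervals. Refine the result by the uniform grid of step $h=T/k$. We obtain at most $C_2k$ intervals, where $C_2=C_2(n,T,L)$, and each of them satisfies $|I|\le h$ and $E(I)\le C_1\eta$.

On each interval replace $\alpha$ by the schedule (4). Since $|P_I|\le m(I)$ on $R(I)$, Lemma 1 gives
$$J(\sigma)-J^*\le\sum_I\big(E(I)+Ch^5\big)\le C\big(Z^3k^{-2}+k^{-4}\big).$$
The schedule $\sigma$ has at most $3C_2k$ switches. For $N\ge3C_2$ take $k=\lfloor N/(3C_2)\rfloor$. For smaller $N$ use $G_N\le2L$. ∎

### 5.3. Proof of Theorem 1(ii)

Let $\sigma_N$ be a best schedule with at most $N$ switches. Pass to a subsequence that realizes the lower limit and converges weak-* to a relaxed control $\alpha$. States and costates converge uniformly, and $\alpha$ is optimal by part (i). Let $U$ be a finite union of disjoint compact intervals in its regular sliding set $S$. All the terms $o(1)$ below are uniform on $U$.

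Near $U$ the function $\alpha$ is bounded away from $0$ and $1$. Hence the lengths of the arcs of $\sigma_N$ that meet $U$ tend to zero. Moving a switching time does not change the number of switches, so the switching function $s_N$ of $\sigma_N$ vanishes at each switching time.

By (2), the value of $|\dot s_N|$ at either end of an arc of length $l$ is $(1+o(1))Al/2$ in mode 1 and $(1+o(1))|B|l/2$ in mode 2. Since $\dot s_N$ is continuous, adjacent arcs of modes 1 and 2 satisfy
$$Al_1=(1+o(1))|B|l_2.$$

Group the arcs in $U$ into blocks $I$ with mode sequence $1,2,1,2$. There are at most $N$ blocks, and they cover $U$ up to measure $o(1)$. On each block, $a/|I|=\alpha+o(1)$. After rescaling to the unit square, its path tends to the staircase with four segments of length $1/2$, and
$$P_I(au,bv)/(Aa)\to u-v.$$

For a path in the unit square write $d(\tau)=u-v$. Up to additive constants,
$$|\Omega|=\tfrac12\int_0^2d\,d\tau,\qquad\iint_\Omega(u-v)=\tfrac14\int_0^2d^2\,d\tau.$$
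The four-segment staircase has $\int d=1/2$ and $\int d^2=1/6$. The path $d=\min(\tau,\,2-\tau,\,1-1/\sqrt2)$ has $\int d=1/2$ and $\int d^2<3/20$. It lowers the model functional by more than $1/240$.

Using Remark 1, we obtain a matching replacement on every block. The scale factor of the functional is $Aa^2b=(1+o(1))w|I|^3$, and the remainder in Lemma 1 is $o(|I|^3)$. The resulting relaxed control costs at least $J^*$. By Hölder's inequality,
$$G_N\ge\frac{1-o(1)}{240}\sum_I w|I|^3\ge\frac{1-o(1)}{240N^2}\Big(\int_Uw^{1/3}dt-o(1)\Big)^3.$$
Let $N\to\infty$, and then let $U$ exhaust $S$. ∎

### 5.4. Proof of Corollary 2

Fix an optimal control. By continuity and compactness, $[0,T]$ splits into finitely many intervals on each of which the minimizing modes belong to a fixed pair. Define $s,A,B,S,Z$ on each interval from its pair.

The proof of Lemma 1 allows different pairs on different intervals and arbitrary modes elsewhere. Hence Sections 5.1 and 5.2 apply, starting from this partition. They give the bound of Theorem 1(i), with a constant that also depends on the partition. In particular, $G_N=O(N^{-2})$.

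Take the limiting optimal control of Section 5.3. If its $Z$ vanishes, then $G_N=O(N^{-4})$. Otherwise choose a compact interval inside one of its regular sliding arcs. For large $N$, along $\sigma_N$ on this interval, the values $p\cdot f_k$ of the other modes strictly exceed those of the sliding pair.

At a switching time of $\sigma_N$, the two adjacent modes have equal values of $p\cdot f_k$. So $\sigma_N$ cannot switch between the pair and another mode on this interval. By weak convergence it uses the pair somewhere on the interval, and hence everywhere on it. Section 5.3 now gives $\liminf N^2G_N>0$. ∎

## 6. Attainable rates and computational aspects

### 6.1. Proof of Theorem 2

In all examples $T=1$ and the states start at zero. If $y$ is piecewise affine with unit speed and at most $N$ corners, then Hölder's inequality gives
$$\int_I|y|^2\ge\frac{|I|^3}{12(N+1)^2}. \tag{12}$$
Let $\rho(b)=e^{-1/b^2}$, with $\rho(0)=0$. For rational $\kappa$ one may instead take $\rho(b)=b^{2q}$, where $q$ is a positive integer and $q\kappa$ is an even integer. In both cases $\rho^{\kappa/2}$ is smooth. On $[0,1]$ the function $\rho$ is increasing and satisfies $\rho(b)\le b^2$.

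**(i)** Necessity follows from Corollary 1. The problem $\dot y=\pm1$, $J=\int y^2$ has $\kappa=2$. For $\kappa\ge4$ consider
$$\dot y=\pm1,\qquad\dot z=\rho(1-t)y^2,\qquad J=\big(z(1)-\rho(y(1))\big)^2+\rho(y(1))^{\kappa/2}.$$
The relaxed trajectory $y\equiv0$ gives $J^*=0$. With $N$ switches, (12) gives $z(1)\ge cN^{-2}$. One of $\rho(y(1))$ and $|z(1)-\rho(y(1))|$ is at least $z(1)/2$. Hence $J\ge c'N^{-\kappa}$.

Conversely, let $y$ consist of $k$ equal tents on $[0,1-b]$, followed by slope $+1$. This uses at most $2k$ switches. The value $z(1)$ is continuous in $b$, is positive at $b=0$, and is at most $k^{-2}+\rho(b)/3$. For large $k$, some $b$ therefore gives $z(1)=\rho(b)\le\frac32k^{-2}$. Then $J\le Ck^{-\kappa}$.

**(ii)** For $\kappa>4$, duplicate a mode in (i). Let $2\le\kappa\le4$. Take $y\in\mathbb C$ and the three modes $\dot y=v_k=e^{2\pi ik/3}$. Put
$$\xi_k(y)=\operatorname{Im}(\bar yv_k),\qquad\omega(t)=c\,\rho(t)^4\rho(1-t)^4,\qquad\int_0^1\omega=1.$$
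Add three states whose terminal values are
$$z_1=\int\omega\,\xi_\sigma(y),\qquad z_2=\int\omega\,\xi_\sigma(y)^2,\qquad z_3=\int\omega|y|^2,$$
and let
$$J=(z_2-z_1^2)+z_3^2+\big(z_1-\rho(\operatorname{Re}y(1))\big)^2+\rho(\operatorname{Re}y(1))^\kappa .$$
The Cauchy–Schwarz inequality gives $z_2\ge z_1^2$, also for relaxed controls. The equal mixture of the modes gives $y\equiv0$, so $J^*=0$.

*Upper bound.* For large $N$ put $r=1/N$ and choose $b>0$ with $\rho(b)=r$. The segments $(\tau-ir)v_k$, $|\tau|\le\sqrt3\,r$, form a triangle. It is traversed with the velocities $v_k$, and along it $\xi_\sigma=r$ and $|y|\le2r$.

Reach the triangle in time at most $2r$, follow it until a time $t_1$, and then use the velocity $1$. By continuity we can choose $t_1$ with $|1-t_1-b|\le2r$ so that $\operatorname{Re}y(1)=b$. This uses at most $N$ switches. On the initial and final pieces $\omega=O(r^4)$, because $\rho(2r)\le4r^2$ and $\rho(b+2r)\le C\rho(b)$. Hence
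$$z_1=r+O(r^4),\qquad z_2=r^2+O(r^4),\qquad z_3=O(r^2),$$
and $J=r^\kappa+O(r^4)$.

*Lower bound.* Suppose a schedule with at most $N$ switches has $J\le\delta N^{-\kappa}$, with $\delta$ small. Since $v_k^3=1$,
$$\frac d{dt}\operatorname{Re}y^3=3\big(|y|^2-2\xi_\sigma^2\big). \tag{13}$$
Let $M(\tau)=\int_{1/2-\tau}^{1/2+\tau}|y|^2$. Then $M(1/8)\ge cN^{-2}$ by (12), and $M(1/4)\le Cz_3\le C\sqrt\delta$. There is $\tau\in[1/8,1/4]$ with $M'\le M^{2/3}$, since otherwise $M^{1/3}$ would grow by at least $1/24$ on that interval.

For this $\tau$, the increment of $\operatorname{Re}y^3$ over $[\frac12-\tau,\frac12+\tau]$ is at most $(M')^{3/2}\le M$. By (13), the integral of $\xi_\sigma^2$ over that interval is at least $M/3$. Thus $z_2\ge c_1N^{-2}$.

Since $z_2-z_1^2\le\delta N^{-2}$, we get $|z_1|\ge c_2/N$. The last two terms of $J$ then sum to at least $c_3N^{-\kappa}$. The constants do not depend on the small number $\delta$, so $\delta<c_3$ gives a contradiction.

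**(iii)** Split $[1-2^{1-j},1-2^{-j}]$, $j\ge1$, into a first half $I_j$ and a second half $I_j'$. Fix a nonzero smooth bump with values in $[0,1]$. Let $\omega_j$ and $\chi_j$ be $e^{-j^2}$ times this bump, rescaled to $I_j$ and $I'_j$ respectively. Consider
$$\dot y=\pm1,\qquad\dot z=\sum_j\omega_j(t)y^2,\qquad J=\int_0^1\sum_j\chi_j(t)(z-\zeta_j)^2dt.$$
Here $\zeta_j$ is the value of $z$ on $I_j'$ under the switching law that makes $\lceil e^{j^3}\rceil$ equal tents on each $I_j$ and one tent on each $I'_j$. The data are smooth, and this law has cost zero.

For an $N$-switch schedule choose $j=\lceil(2\log N)^{1/3}\rceil$. By (12), $z$ increases over $I_j$ by at least $e^{-Cj^2}N^{-2}=N^{-2-o(1)}$. On the other hand, $\zeta_j-\zeta_{j-1}\le e^{-2j^3}\le N^{-4}$. So $z$ misses its target by at least $N^{-2-o(1)}$ on $I'_{j-1}$ or on $I'_j$. This gives $G_N\ge N^{-4-o(1)}$, and Corollary 1 gives the upper bound. ∎

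### 6.2. Rounding and switching costs

The partition of Section 5.2 can be replaced by a single sweep. Move forward in time, and close the current interval when its length reaches $T/k$ or when $E$ reaches $2C_1\eta$. Then apply (4) on each interval. By (6), an interval closed for the second reason contains a division point of Section 5.2 in its interior. The sweep therefore produces $O(k)$ intervals and attains the bound of Theorem 1(i).

Now suppose that each switch costs $\varepsilon\in(0,1]$, and let $V_\varepsilon$ be the optimal penalized value of a two-mode OCP. Taking $N=\lceil Z\varepsilon^{-1/3}+\varepsilon^{-1/5}\rceil$ in Theorem 1(i) yields
$$0\le V_\varepsilon-J^*\le C\big(Z\varepsilon^{2/3}+\varepsilon^{4/5}\big).$$
If a measurable switching law is optimal, the regularization error is thus $O(\varepsilon^{4/5})$, and every penalized optimum has $O(\varepsilon^{-1/5})$ switches. This is a free-endpoint counterpart of the estimates in [11] that needs no information about the optimal switching times.

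### 6.3. The two tanks model

Consider the standard model
$$\dot x_1=\sigma-\sqrt{x_1},\qquad\dot x_2=\sqrt{x_1}-\sqrt{x_2},\qquad\sigma\in\{1,2\},$$
with positive initial levels and a smooth cost $\int_0^T\ell(t,x_2)\,dt+\phi(x(T))$. The trajectories stay in a compact subset of the positive quadrant. Direct computation gives
$$s=p_1,\qquad\dot s=\frac{p_1-p_2}{2\sqrt{x_1}},\qquad A-B=\frac{\dot s}{2x_1}.$$
Hence $A=B$ on every interval where $s\equiv0$, and regular sliding arcs do not exist. Corollary 1 gives $G_N=O(N^{-4})$ for all these initial levels and costs, with no analysis of the chattering junctions.

This order is attained. Take $\ell=(x_2-r)^2$, $\phi=0$ and $x(0)=(r,r)$ with $1<r<4$. The only optimal relaxed trajectory is the constant one, so the best $N$-switch trajectories converge to it uniformly. For large $N$ we then have $|\ddot x_2|\ge c>0$ on every arc. An arc of length $l$ costs at least $c'l^5$, and summation gives $G_N\ge c''N^{-4}$.

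## 7. Concluding remarks

For sufficiently smooth two-mode OCPs with a free endpoint and no state constraints, unavoidable regular sliding is the only obstruction to fourth-order decay of the relaxation gap. Chattering and degenerate singular arcs together cost at most $O(N^{-4})$. With three tied modes, a cyclic schedule can also generate an area drift of order $1/N$, which is what fills the forbidden band in Theorem 2(ii).

The results have two limitations. The constant of Lemma 3 comes from a compactness argument and is not explicit. The rounding estimate starts from an exact relaxed optimum. Its stability under the errors of a first-order solver, and its extension to terminal constraints, are not addressed here.
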